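# Approximation schemes for near-gathering in planar and minor-free graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In *near-gathering*, each of $k$ agents in an edge-weighted graph may travel at most a prescribed distance. The team must end up with the smallest possible diameter (MinDiam) or average pairwise distance (MinSum). Bärtschi et al. gave 2-approximations for both objectives. They also showed that, in general graphs, the factor 2 is optimal for MinDiam unless P = NP.

We prove that both problems have polynomial-time approximation schemes on every class of graphs that excludes a fixed minor, with no agent exceeding its budget. If agents may stop inside edges, or if the graph is unweighted, we obtain *efficient* schemes, whose running time is $f(\varepsilon)$ times a fixed polynomial. These hold for MinDiam on planar and bounded-genus graphs, and for MinSum on every minor-free class. On weighted planar graphs, neither problem has an FPTAS unless P = NP.

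We also answer the question of Bärtschi et al. on additive approximation of MinDiam in general graphs with stops inside edges. If $b$ is the largest budget, the trivial error $2b$ can be reduced by $b/(k-1)$. Reducing it by $b/k^{1-\gamma}$ is NP-hard for every fixed $\gamma>0$.

*Keywords:* mobile agents, energy budgets, gathering, planar graphs, excluded minors, approximation schemes

## 1. Introduction

A team of battery-powered agents is often unable to meet, because no single location is within reach of all of them. The natural substitute is to bring the agents as close together as their batteries permit. Bärtschi, Bampas, Chalopin, Das, Karousatou and Mihalák [1] formalized this task. For the diameter of the team they found two extremes: trees allow an exact algorithm, while in general graphs it is NP-hard to beat the factor 2.

The networks in which agents move, such as street maps and floor plans, usually lie between these extremes. They have many cycles, but they are planar or nearly so. We show that in such networks the optimum can be approximated arbitrarily well.

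**Near-Gathering.** A central planner knows the graph and the starting node and budget of each agent, and chooses a destination for every agent. Budgets are hard constraints. They may be much larger than the optimum, since an agent may make a long journey and arrive with almost no energy left. This is the main difficulty in the paper.

**Our Model.** We use the model of [1]. The graph $G=(V,E,\omega)$ is connected and undirected, with positive rational edge lengths and shortest-path distance $d$. Edges are regarded as segments, so $d$ is also defined for points inside edges.

**Definition 1** (Near-Gathering)**.** An instance consists of $G$ and $k\ge2$ agents with starting nodes $p_i$ and budgets $b_i$. A configuration $\mathbf C=(c_1,\dots,c_k)$ is *feasible* if $d(p_i,c_i)\le b_i$ for all $i$. With *node stops* each $c_i$ must be a node. With *arbitrary stops* it may be any point of $G$. The goals are:

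- MinDiam: minimize $\mathit{Diam}(\mathbf C)=\max_{i,j}d(c_i,c_j)$.
- MinSum: minimize $\mathit{Sum}(\mathbf C)=\sum_i\sum_j d(c_i,c_j)$.

We write OPT for the optimum and $B(i)=\{v\in V: d(p_i,v)\le b_i\}$.

We say that *agents can stop short* in two cases: with arbitrary stops, and with node stops when all edges have length 1 (we then round the budgets down to integers). In both cases, walking along a shortest path gives the following:

$$\text{agent } i \text{ can get within distance } \max\{0,\,d(p_i,x)-b_i\} \text{ of any node } x. \tag{1}$$

A PTAS computes a $(1+\varepsilon)$-approximation in polynomial time for each fixed $\varepsilon>0$. An EPTAS does so in time $f(\varepsilon)$ times a polynomial that does not depend on $\varepsilon$.

**Related Work.** Besides the results above, [1] gives a $2(1-\frac1k)$-approximation for MinSum and rules out an FPTAS in general graphs. It names the approximability of MinSum and the additive approximability of MinDiam as open problems. Demaine et al. [2] study the converse task of reaching a prescribed kind of configuration with little movement.

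If each ball $B(i)$ is replaced by an arbitrary list of allowed points, MinDiam becomes the minimum-diameter color-spanning problem. This is NP-hard in the Euclidean plane [3] and has an approximation scheme in fixed dimension [4]. Bender et al. [5] give a PTAS for selecting points of small average $\ell_1$-distance in fixed dimension. These schemes rely on low dimension, which planar graph metrics need not have.

Our structural tool is the metric version of weak coloring numbers due to Bourneuf and Pilipczuk [6], which builds on [7]. We also use their idea of scattering many nodes by deleting a few small clusters. Our Lemma 4 is a variant of the furthest-neighbor coresets of [6] and of Kluk et al. [8], and the PTAS for MinDiam follows quickly from it.

The efficient schemes need more. Algorithm 1 repeatedly adds a violated constraint, as in [9, 10, 11]. The metric analyses of this method in [6, 11] allow an error proportional to the distance between a client and its center. Here that error would be $\varepsilon b_i$, which can be far larger than OPT. We avoid it by guessing a diametral pair, a device familiar from cliques in unit disk graphs [12], and then extracting a $K_{3,t}$ minor from any long run of the algorithm. For MinSum we extend the argument of Chepoi, Estellon and Vaxès [13] that balls in minor-free graphs have bounded VC-dimension. Bounded dimension was used for parameterized coverage problems in [14].

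**Our Contribution and Paper Organization.** Our main results are the following deterministic schemes, for fixed $h$ and $t$.

| Objective | Graphs | Stops | Result |
|---|---|---|---|
| MinDiam | $K_h$-minor-free | node or arbitrary | PTAS (Theorem 1) |
| MinDiam | $K_{3,t}$-minor-free | agents can stop short | EPTAS (Theorem 2) |
| MinSum | $K_h$-minor-free | node or arbitrary | PTAS (Theorem 4) |
| MinSum | $K_h$-minor-free | agents can stop short | EPTAS (Theorem 5) |

Planar graphs exclude $K_{3,3}$, and graphs of Euler genus $g$ exclude $K_{3,2g+3}$. To our knowledge, no polynomial-time algorithm with a constant ratio below 2 was known for either objective on planar graphs.

Section 2 collects the tools, Section 3 treats MinDiam, and Section 4 treats MinSum. We also show that, unless P = NP, neither problem has an FPTAS on weighted planar graphs. Theorem 2 depends on the budget model: with arbitrary lists in place of balls, it fails on planar graphs unless FPT = W[2]. Section 5 settles the additive question of [1].

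## 2. Preliminaries

We assume $h\ge4$ and $t\ge3$, so that subdividing edges creates no $K_h$ or $K_{3,t}$ minor. A $K_{3,t}$-minor-free graph is $K_h$-minor-free for $h=t+3$. A quantity is *bounded* if it is at most a computable function of $h$ and $\varepsilon$. It suffices to prove ratios of the form $1+O(\varepsilon)$.

**Discretization.** The first lemma lets us compare our solutions with a configuration on nodes.

**Lemma 1.** *Given an instance with arbitrary stops, one can subdivide $G$, in time polynomial in the input size and $1/\varepsilon$, so that some feasible configuration on nodes has value at most $(1+\varepsilon)\mathrm{OPT}$ for MinDiam, or exactly $\mathrm{OPT}$ for MinSum.*

*Proof.* Subdivide at every point at distance exactly $b_i$ from $p_i$. There are at most two such points per agent and edge. For MinSum this suffices by [1, Lemma 5].

After this step, an agent that can reach an inner point of an edge can reach the whole edge. For MinDiam, compute a solution of value $\hat D\le2\,\mathrm{OPT}$ by [1, Theorem 3]. If $\hat D=0$, subdivide at the meeting point.

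Otherwise $\mathrm{OPT}>0$, so the agents of an optimal configuration are not all inside one edge. Hence an agent inside an edge is within distance OPT of one of its ends, measured along the edge. Subdivide each edge at the first $\lceil4/\varepsilon\rceil$ multiples of $\varepsilon\hat D/4$ from either end, as far as they fit. Each agent can now be shifted to a reachable node by at most $\varepsilon\,\mathrm{OPT}/2$. □

From now on we assume that this subdivision has been made whenever stops are arbitrary.

**Ordered clusters.** Suppose that $V$ is partitioned into linearly ordered *clusters*. Fix a node $v_K$ in each cluster $K$.

**Definition 2** (Labels)**.** A *$K$-walk* is a walk that meets the cluster $K$ and no smaller cluster. Let $d_K(v)$ be the length of a shortest $K$-walk from $v$ to $K$, or $\infty$ if there is none. Put $L_\rho(v)=\{K: d_K(v)\le\rho\}$.

**Proposition 1** (Bourneuf and Pilipczuk [6, Theorem 1.7])**.** *Given an edge-weighted $K_h$-minor-free graph and $\delta>0$, one can compute in polynomial time an ordered partition into clusters such that:*

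- *each cluster induces a connected subgraph of diameter at most $\delta$;*
- *for every $\rho>\delta$ and every node $v$, we have $|L_\rho(v)|\le\lambda(h,\rho/\delta)$, where $\lambda(h,x)=(hx)^{O(h)}$.*

The theorem in [6] bounds the union of the sets $L_\rho(v)$ over a whole cluster, so it implies this version. We use that one partition works for all $\rho$. Write $r(v,K)=\lceil d_K(v)/\delta\rceil$. For a set $S$ of clusters, $G-S$ is obtained by deleting all their nodes.

**Lemma 2.** *Let $S$ be a set of clusters and let $S^+=\bigcup_{s\in S}L_\rho(v_s)$.*

1. *If $K$ is the smallest cluster on a walk of length $\ell$ from $x$ to $y$, then $d_K(x)+d_K(y)\le\ell$. Conversely, if $d_K(x)$ and $d_K(y)$ are finite, then some $K$-walk of length at most $d_K(x)+d_K(y)+\delta$ joins $x$ and $y$.*
2. *If $K,K'\in L_\rho(x)$ and $K'\le K$, then $K'\in L_{2\rho+\delta}(v_K)$.*
3. *If $K\notin S^+$, then every $K$-walk of length at most $\rho-\delta$ lies in $G-S$.*
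4. *If $L_\rho(x)\cap L_\rho(y)\subseteq S$, then no walk of length at most $\rho$ joins $x$ and $y$ in $G-S$.*

*Proof.* For item 1, split the walk at a node of $K$. For the converse, connect the ends of two shortest $K$-walks inside $K$.

For item 2, walk from $v_K$ to $x$ and then to $K'$.

For item 3, suppose the walk meets $s\in S$. Then $s\ge K$. Going from $v_s$ to the walk inside $s$, and then along the walk to $K$, shows that $K\in L_\rho(v_s)$.

For item 4, the smallest cluster on such a walk would lie in $L_\rho(x)\cap L_\rho(y)$. □

We use the sunflower lemma [15] in the following form. For all $a$ and $N$, every sufficiently long sequence of sets of size at most $a$ has a subsequence of length $N$ in which all pairwise intersections equal the same set, called the *core*. Repeated sets are allowed.

**Local constraints.** Consider variables whose values are clusters. A *constraint* is an explicit list of allowed assignments to some of the variables. It is *$\rho$-local* if every assignment on the list takes all its values in $L_\rho(x)$ for some node $x$, which may depend on the assignment.

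**Lemma 3.** *Let $\rho>\delta$. A system of $\rho$-local constraints on $a$ variables can be solved, or found unsatisfiable, in time $f(h,a,\rho/\delta)$ times a fixed polynomial in the sizes of $G$ and the system.*

*Proof.* Branch on the variable $y$ that takes the largest value in a solution. Let $\mathcal R$ be the set of constraints containing $y$, and let $W$ be the set of their other variables. For each cluster $K$ and each map $W\to L_{2\rho+\delta}(v_K)$, test whether the map satisfies $\mathcal R$ together with $y=K$. Replace $\mathcal R$ by one constraint on $W$ that lists the maps passing some test.

The new constraint is $(2\rho+\delta)$-local and has at most $|V|\,\lambda(h,2\rho/\delta+1)^a$ entries. Every solution of the new system extends to a solution of the old one. In the correct branch, the chosen solution survives by Lemma 2(2). Recurse on the remaining $a-1$ variables. □

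## 3. Minimizing the Diameter

We begin with the two approximation schemes and then turn to lower bounds.

**Theorem 1** (MinDiam, PTAS)**.** *For every fixed $h$, MinDiam has a PTAS on $K_h$-minor-free graphs, with node stops or with arbitrary stops.*

**Theorem 2** (MinDiam, EPTAS)**.** *For every fixed $t$, MinDiam has an EPTAS on $K_{3,t}$-minor-free graphs if agents can stop short.*

If all balls $B(i)$ share a node, we are done. Otherwise we try all pairs $x_0,y_0$ of distinct nodes. A pair is *correct* if it realizes the diameter of a best configuration on nodes. Rescale so that $d(x_0,y_0)=1$, and put
$$U=\{x\in V: d(x,x_0)\le1,\ d(x,y_0)\le1\}.$$
Any two nodes of $U$ have distance at most 2.

Let $m=\max\{6,\lceil1/\varepsilon\rceil\}$, $\delta=1/m$ and $T=m+5$, and apply Proposition 1. For $x,y\in U$, write $x\sim y$ if some cluster $K$, called a *witness*, satisfies $r(x,K)+r(y,K)\le T$. A witness lies in $L_2(x)\cap L_2(y)$. By Lemma 2(1),
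$$d(x,y)\le1+3\delta\ \Longrightarrow\ x\sim y\ \Longrightarrow\ d(x,y)\le1+6\delta. \tag{2}$$

A *clique* is a subset of $U$ whose nodes are pairwise related by $\sim$. For a correct pair, some clique meets every $B(i)$. For $Q\subseteq U$, let $N(Q)=\{x\in U: x\sim u\text{ for all }u\in Q\}$.

**Lemma 4.** *There is a bounded $q$ such that every maximal clique $C$ equals $N(Q)$ for some $Q\subseteq C$ with $|Q|\le q$.*

*Proof.* By maximality, $N(C)=C$. Take a minimal $Q\subseteq C$ with $N(Q)=C$. For every $u\in Q$ there is then a node $w_u\in U$ that is related to all of $Q\setminus\{u\}$ but not to $u$. Define
$$E_u=\{(K,r(u,K)): r(u,K)\le T\},\qquad F_u=\{(K,j): j\in\mathbb Z,\ 0\le j\le T-r(w_u,K)\}.$$
Then $E_{u'}\cap F_u=\emptyset$ exactly when $u'=u$. With $\lambda=\lambda(h,2m)$, we have $|E_u|\le\lambda$ and $|F_u|\le\lambda(T+1)$.

By Bollobás's theorem [16], a family of set pairs with this intersection pattern and with sizes at most $a$ and $a'$ has at most $\binom{a+a'}{a}$ members. Hence $|Q|\le\binom{\lambda(T+2)}{\lambda}$. □

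*Proof (Theorem 1).* For every pair $x_0,y_0$ and every $Q\subseteq U$ of size at most $q$, test whether $N(Q)$ is a clique that meets all $B(i)$. If it is, move every agent into it. For a correct pair some test succeeds, and by (2) the resulting diameter is at most $1+6\delta$. □

Algorithm 1 avoids this enumeration. It solves the problem for a small set $A$ of agents, and it enlarges $A$ only when some agent cannot get close to the current clique.

---

**Algorithm 1** MinDiam (for one pair $x_0,y_0$)

1. Set $A:=\emptyset$. For $j=1,2,\dots$, perform Steps 2–5.
2. Find a clique that meets $B(i)$ for all $i\in A$. If there is none, reject the pair.
3. Extend it to a maximal clique $C_j$.
4. If $d(p_i,C_j)\le b_i+2\delta$ for all agents $i$, move each agent as far as possible towards its nearest node of $C_j$, and return this configuration.
5. Otherwise, add to $A$ an agent $a_j$ that violates this inequality.

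---

**Lemma 5.** *If $G$ is $K_{3,t}$-minor-free, then Algorithm 1 stops after a bounded number of rounds.*

*Proof.* Suppose that very many rounds reach Step 5. We construct a $K_{3,t}$ minor.

*Selecting similar rounds.* Let $\rho=10$, and write $C_j=N(Q_j)$ as in Lemma 4. Let $Y_j$ consist of $\bigcup_{u\in Q_j}L_\rho(u)$ together with the clusters containing $x_0$ and $y_0$. These sets have bounded size. By the sunflower lemma, we can restrict attention to many rounds whose sets $Y_j$ form a sunflower with core $S$.

The *profile* of a node $u\in U$ records, for each $s\in S$, the numbers $\min\{r(u,s),T+1\}$ and $\lfloor d(u,s)/\delta\rfloor$. Every $s\in S$ is within distance $\rho+2$ of every node of $U$, so the number of profiles is bounded. By the pigeonhole principle, we can keep many rounds that agree on

- the set of profiles that occur in $Q_j$, and
- the numbers $\lfloor d(s,C_j)/\delta\rfloor$ for all $s\in S$.

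Let $j$ be the first of these rounds and $J$ the set of the others. Let $p$ and $b$ be the starting node and budget of agent $a_j$. Then
$$d(p,C_j)>b+2\delta. \tag{3}$$
For every $l\in J$, agent $a_j$ belongs to $A$ in round $l$. So there is a node $x_l\in C_l$ with $d(p,x_l)\le b$.

*Building disjoint regions.* By (3), $x_l\notin C_j$. Hence $x_l\not\sim u'_l$ for some $u'_l\in Q_j$. Choose $u_l\in Q_l$ with the same profile as $u'_l$. We have $x_l\sim u_l$, with a witness $K_l\in Y_l$. This witness is not in $S$, since otherwise it would also witness $x_l\sim u'_l$. The clusters $K_l$ are therefore pairwise distinct.

Remove from $J$ the boundedly many $l$ with $K_l\in S^+$. Let $d'$ denote distance in $G-S$. Lemma 2(1), (3) and (4) give
$$d'(x_l,u_l)\le2,\qquad d'(u_l,u_{l'})>\rho\quad\text{for distinct } l,l'\in J. \tag{4}$$
Put $Z_l=\{v: d'(u_l,v)\le3\}$. These sets are connected and pairwise disjoint, and $x_l\in Z_l$.

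*The agent supplies one branch set.* Let $P_l$ be a shortest path in $G$ from $p$ to $x_l$. If $P_l$ met a cluster $s\in S$ at a node $w$, we would get
$$d(p,C_j)\le d(p,w)+\delta+d(s,C_j)\le d(p,w)+2\delta+d(s,C_l)\le d(p,x_l)+2\delta,$$
contrary to (3). So $P_l$ lies in $G-S$.

Suppose next that $P_l$ contains a node $w\in Z_{l'}$ with $l'\ne l$. Since $u_{l'},x_l\in U$, we have $d(w,x_l)\le3+2$. The rest of $P_l$ is a shortest path and lies in $G-S$, so also $d'(w,x_l)\le5$. Then $d'(u_{l'},u_l)\le3+5+2=\rho$, contrary to (4).

Thus $P_l$ meets no region other than $Z_l$. In particular, $p$ lies in no region. Let $W$ be the union, over $l\in J$, of the part of $P_l$ before its first node in $Z_l$. Then $W$ is connected and adjacent to every $Z_l$. It is disjoint from all regions and from all clusters of $S$.

*The core supplies two more.* Consider shortest paths from $x_l$ and from $u_l$ to each of $x_0$ and $y_0$. All four have length at most 1 and end in a cluster of $S$. By (4), they stay in $Z_l$ until they first meet such a cluster.

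Suppose that $Z_l$ is adjacent to only one cluster $s\in S$. Then all four paths meet $s$. For $v\in\{x_l,u_l\}$ this gives
$$2\ge d(v,x_0)+d(v,y_0)\ge2d(v,s)+d(s,x_0)+d(s,y_0)\ge2d(v,s)+1-\delta,$$
where the last step uses $d(x_0,y_0)=1$. So $d(v,s)\le(1+\delta)/2$. The equal profiles give $d(u'_l,s)\le d(u_l,s)+\delta$, and therefore
$$d(x_l,u'_l)\le d(x_l,s)+\delta+d(u'_l,s)\le1+3\delta.$$
By (2), this contradicts $x_l\not\sim u'_l$.

Hence every $Z_l$ is adjacent to two clusters of $S$. If $|J|>(t-1)\binom{|S|}{2}$, then $t$ regions are adjacent to the same two clusters. These regions, the two clusters and $W$ form a $K_{3,t}$ minor. Since $|S|$ is bounded, a bounded number of rounds already makes $J$ this large. □

*Proof (Theorem 2).* Run Algorithm 1 for all pairs and keep the best configuration. A correct pair is never rejected. By (1), each agent then ends within distance $2\delta$ of a clique, so the diameter is at most $1+10\delta$.

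It remains to implement Step 2, where $|A|$ is bounded by Lemma 5. For each unordered pair of distinct agents $i,i'\in A$, introduce a variable $y_{\{i,i'\}}$ for a witness. Branch over all nonnegative integers with $T_{ii'}+T_{i'i}=T$. The constraint of agent $i$ allows an assignment if some $x\in B(i)\cap U$ satisfies $r(x,y_{\{i,i'\}})\le T_{ii'}$ for all $i'\in A\setminus\{i\}$.

These constraints are 2-local, and they can be listed by going through the sets $L_2(x)$. Some branch is satisfiable exactly when the required clique exists. Lemma 3 then finds the clique. □

With slightly larger batteries, the same algorithm works for every excluded minor.

**Corollary 1** (MinDiam, extra energy)**.** *Fix $h$. On $K_h$-minor-free graphs with arbitrary stops, one can compute in EPTAS time a configuration of diameter at most $(1+\varepsilon)\mathrm{OPT}$ in which agent $i$ travels at most $(1+\varepsilon)b_i$. Here OPT refers to the original budgets.*

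*Proof.* Use the enlarged budgets in Steps 4 and 5 only, and repeat the proof of Lemma 5 with $\rho=\max\{10,4+4/\varepsilon\}$. Now $(1+\varepsilon)b<d(p,C_j)\le d(p,x_l)+2\le b+2$, so $b<2/\varepsilon$. The paths $P_l$ still lie in $G-S$. Any two of them give $d'(u_l,u_{l'})\le4+2b\le\rho$, which already contradicts (4). □

**Theorem 3** (MinDiam, hardness)**.**

1. *On weighted planar graphs with uniform budgets, and with either kind of stops, MinDiam is NP-hard and has no FPTAS unless P = NP. Under the Exponential Time Hypothesis, it has no scheme with running time $2^{o(1/\varepsilon)}$ times a polynomial.*
2. *If the balls $B(i)$ are replaced by arbitrary lists of nodes, then the problem has no EPTAS on planar graphs unless FPT = W[2].*

**Reduction.** Join two nodes, the *poles*, by internally disjoint *tracks* of $\Lambda$ unit edges each, where $\Lambda$ is even. The inner node of a track at distance $\Lambda/2+\alpha$ from the first pole has *offset* $\alpha$. Two inner nodes with offsets $\alpha,\alpha'$ have distance
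$$|\alpha-\alpha'|\ \text{ on the same track},\qquad \Lambda-|\alpha+\alpha'|\ \text{ on different tracks}. \tag{5}$$

To give an agent a set of *options*, create a new starting node, join it to each option by an edge of length $\Lambda$, and set the budget to $\Lambda$. These edges create no shortcuts.

Stopping early does not help. Suppose two agents stand on edges leading to options $w$ and $w'$. A path between them either passes through both $w$ and $w'$, or contains a whole edge of length $\Lambda\ge d(w,w')$. So we may assume that every agent stops at an option.

*Proof (Theorem 3).* For item 1, take a 3Sat formula with $n$ variables and set $\Lambda=2n+2$. Each clause gets its own track and its own agent. The agent has an option on this track at offset $j$ if the clause contains the $j$-th variable, and at offset $-j$ if it contains its negation. The graph is planar.

By (5), the diameter is $\Lambda$ if two agents choose complementary literals, and at most $\Lambda-1$ otherwise. So a $(1+1/\Lambda)$-approximation decides satisfiability. All three claims follow.

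For item 2, take an instance of Hitting Set with solution size $n$, which is W[2]-hard with parameter $n$ [17]. Set $\Lambda=2n+2$, and create a track $(c,v)$ for every $c\in\{1,\dots,n\}$ and every element $v$. Let $x^+_{c,v}$ and $x^-_{c,v}$ be its nodes at offsets $c$ and $-c$. For each $c$, create the two lists $\{x^+_{c,v}\}_v$ and $\{x^-_{c,v}\}_v$. For each set $F$ of the instance, create the list $\{x^+_{c,v}: 1\le c\le n,\ v\in F\}$.

By (5), the diameter is below $\Lambda$ exactly when, for each $c$, all chosen nodes with offset $\pm c$ lie on one track $(c,v_c)$. This is possible exactly when some elements $v_1,\dots,v_n$ hit every set. Again $\varepsilon=1/\Lambda$ decides the instance. □

## 4. Minimizing the Average Distance

For MinSum, the efficient scheme works for every excluded minor without extra energy.

**Theorem 4** (MinSum, PTAS)**.** *For every fixed $h$, MinSum has a PTAS on $K_h$-minor-free graphs, with node stops or with arbitrary stops.*

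**Theorem 5** (MinSum, EPTAS)**.** *For every fixed $h$, MinSum has an EPTAS on $K_h$-minor-free graphs if agents can stop short.*

Assume that $1/\varepsilon\ge2$ is an integer. Using the approximation of [1, Theorem 6], we either find a solution of value 0 or rescale so that $k^2/2\le\mathrm{OPT}\le k^2$.

Let $(o_1,\dots,o_k)$ be an optimal configuration on nodes. By averaging, one of its nodes $z$ satisfies $\sum_i d(z,o_i)\le k$. We try every node as $z$ and analyze this choice. Put $R=1/\varepsilon$, $\delta=\varepsilon$ and $U=\{x\in V:d(z,x)\le R\}$. Apply Proposition 1, and let $\lambda=\lambda(h,2R/\delta)$.

**Definition 3** (Features, Plans)**.** The *label* of $x\in U$ is $\{(K,r(x,K)):K\in L_{2R}(x)\}$. A *feature* is a subset $\varphi$ of some label. Let $X_\varphi\ne\emptyset$ be the set of nodes of $U$ whose labels contain $\varphi$. Define:

- $\Delta(\varphi,\psi)$ as the minimum of $2R$ and all values $(j+j'+1)\delta$ with $(K,j)\in\varphi$ and $(K,j')\in\psi$ for some $K$;
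- $g(i,\varphi)$ as the least distance from a feasible position of agent $i$ to $X_\varphi$.

A *plan* assigns a feature $\varphi_i$ to each agent. Its *cost* is
$$\sum_i\sum_j\Delta(\varphi_i,\varphi_j)+2k\sum_i g(i,\varphi_i).$$

There are at most $2^\lambda|V|$ features. By Lemma 2(1), every node of $X_\varphi$ is within distance $\Delta(\varphi,\psi)$ of every node of $X_\psi$. So moving each agent as close as possible to $X_{\varphi_i}$ gives a feasible configuration whose value is at most the cost of the plan.

**Lemma 6.** *Some plan has cost at most $\mathrm{OPT}+9\varepsilon k^2$ and involves at most $q:=\lambda^2R/\varepsilon$ clusters in total.*

*Proof.* Call agent $i$ *far* if $o_i\notin U$. At most $\varepsilon k$ agents are far. Put $o'_i=z$ for far agents and $o'_i=o_i$ for the others, and let $e_i=d(o_i,o'_i)$. If $i$ is far, then for every $j$,
$$d(o'_i,o'_j)+e_i+e_j=d(z,o_i)+d(z,o_j)\le d(o_i,o_j)+2d(z,o_j).$$
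Summing over all ordered pairs gives
$$\sum_i\sum_jd(o'_i,o'_j)+2k\sum_ie_i\le\mathrm{OPT}+4\varepsilon k^2.$$

Call a cluster *heavy* if it lies in $L_{2R}(o'_i)$ for at least $\varepsilon k/(\lambda R)$ agents. At most $q$ clusters are heavy. Let $\varphi_i$ be the label of $o'_i$ restricted to the heavy clusters. Then $g(i,\varphi_i)\le e_i$.

For a pair $i,j$, the smallest cluster on a shortest path from $o'_i$ to $o'_j$ occurs in both labels. If it is heavy, then $\Delta(\varphi_i,\varphi_j)\le d(o'_i,o'_j)+3\delta$. It fails to be heavy for at most $k\cdot\lambda\cdot\varepsilon k/(\lambda R)$ pairs, and each of these contributes at most $2R$. The two cases add at most $3\varepsilon k^2+2\varepsilon k^2$. □

At most $M:=(2R/\delta+2)^q$ features can be formed from $q$ given clusters.

**Lemma 7.** *Given a list of at most $M$ features, one can find in EPTAS time a plan whose cost is within $6\varepsilon k^2$ of the best plan over that list.*

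*Proof.* Suppose the best plan assigns $n_\varphi$ agents to $\varphi$. Guess the numbers $\bar n_\varphi$ obtained by rounding $n_\varphi$ up to multiples of $\varepsilon k/(RM)$. The number of guesses is bounded. By a minimum-cost flow computation, minimize $\sum_ig(i,\varphi_i)$ subject to at most $\lfloor\bar n_\varphi\rfloor$ agents receiving each $\varphi$.

The best plan respects these capacities, so the second term of our cost is no larger than its second term. Our first term exceeds its first term by at most
$$2R\sum_{\varphi,\psi}(\bar n_\varphi\bar n_\psi-n_\varphi n_\psi)\le2R\big((k+\varepsilon k/R)^2-k^2\big)\le6\varepsilon k^2.\qquad\square$$

*Proof (Theorem 4).* Try every set of at most $q$ clusters, and apply Lemma 7 to the features formed from it. The best result has value at most $\mathrm{OPT}+15\varepsilon k^2\le(1+30\varepsilon)\mathrm{OPT}$. □

For Theorem 5 we must avoid enumerating clusters. Assume from now on that agents can stop short. Then (1) gives
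$$g(i,\varphi)=\max\{0,\,d(p_i,X_\varphi)-b_i\}. \tag{6}$$
We show that the agents can distinguish only boundedly many kinds of features.

**Lemma 8.** *There is a bounded $N_0$ for which the following cannot exist: features $\varphi_1,\dots,\varphi_{N_0}$ and, for every two-element set $e\subseteq\{1,\dots,N_0\}$, a node $p_e$ and a number $\theta_e$ such that*
$$d(p_e,X_{\varphi_l})\le\theta_e\ \text{ for } l\in e,\qquad d(p_e,X_{\varphi_l})>\theta_e+2\delta\ \text{ for } l\notin e. \tag{7}$$

*Proof.* Suppose that (7) holds with $N_0$ very large, and write $X_l=X_{\varphi_l}$. We construct a $K_h$ minor.

By (7) the features are distinct. Discard the empty feature if it occurs, and let $K_l$ be the largest cluster in $\varphi_l$. By Lemma 2(2), only boundedly many features have the same largest cluster. So we can keep many indices with distinct $K_l$.

Put $u_l=v_{K_l}$ and $\rho=12R$. Pass to a subfamily in which the sets $L_\rho(u_l)$ form a sunflower with core $S$. Discard the boundedly many indices with $K_l\in S^+$. Since $d(s,X_l)\le\rho+3R$ for $s\in S$, we can further assume that the numbers $\lfloor d(s,X_l)/\delta\rfloor$ do not depend on $l$. For a suitable bounded $N_0$, a set $J$ of $h$ indices remains. From here on, all indices are in $J$.

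Let $Z_l$ be the ball of radius $3R$ around $u_l$ in $G-S$. Every node of $X_l$ has a $K_l$-walk of length at most $2R+\delta$ to $u_l$. By Lemma 2(3), this walk lies in $G-S$, so $X_l\subseteq Z_l$. By Lemma 2(4), the nodes $u_l$ have pairwise distance more than $12R$ in $G-S$. In particular, the sets $Z_l$ are disjoint.

The *color* $c(v)$ of a node is the smallest index $l$ that minimizes $d(v,X_l)$. Call $v$ *$e$-active* if $d(p_e,v)+d(v,X_{c(v)})\le\theta_e$, and *active* if it is $e$-active for some $e\subseteq J$. Three facts follow.

(a) If $v$ is $e$-active, then $c(v)\in e$ by (7). Moreover, every node on a shortest path from $v$ to $X_{c(v)}$ has the same color and is $e$-active.

(b) No active node lies in a cluster of $S$. Indeed, suppose that $v\in s\in S$ is $e$-active, and take $l\in J\setminus e$. Then
$$d(p_e,X_l)\le d(p_e,v)+\delta+d(s,X_l)\le d(p_e,v)+2\delta+d(s,X_{c(v)})\le\theta_e+2\delta,$$
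contrary to (7).

(c) An active node $v\in Z_l$ has color $l$. Indeed, $d(v,X_{c(v)})\le d(v,X_l)\le6R$. By (a) and (b), a shortest path from $v$ to $X_{c(v)}$ lies in $G-S$. So $u_l$ and $u_{c(v)}$ have distance at most $3R+6R+3R$ in $G-S$, which forces $c(v)=l$.

Let $H_l$ consist of $Z_l$ and all active nodes of color $l$. These sets are connected by (a) and disjoint by (c).

For $e=\{l,l'\}$, the shortest paths from $p_e$ to $X_l$ and to $X_{l'}$ together form a walk of $e$-active nodes. By (a) its nodes have colors in $e$, and by (c) its ends have colors $l$ and $l'$. So $H_l$ and $H_{l'}$ are adjacent, and the sets $H_l$ form a $K_h$ minor. □

Put $\Gamma(i,\varphi)=\lfloor g(i,\varphi)/(2\delta)\rfloor$ and $\beta=\varepsilon/(MR)$. Two features $\varphi,\psi$ are *dissimilar* if $|\Gamma(i,\varphi)-\Gamma(i,\psi)|\ge2$ for more than $\beta k$ agents.

**Lemma 9.** *Every family of pairwise dissimilar features has bounded size.*

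*Proof.* We use the following result of Alon, Ben-David, Cesa-Bianchi and Haussler [18, Lemma 3.3]. A family $\mathcal F$ of integer-valued functions *strongly shatters* a set $A$ if there are integers $\sigma_i$ with this property: for every $A'\subseteq A$, some $f\in\mathcal F$ has $f(i)\le\sigma_i-1$ on $A'$ and $f(i)\ge\sigma_i+1$ on $A\setminus A'$. Suppose the functions map an $n$-element set to $\{1,\dots,w\}$, where $w\ge2$, and any two of them differ by at least 2 somewhere. If no set of size $a\ge1$ is strongly shattered, then $|\mathcal F|\le2^{O(a\log^2(nw))}$.

For a fixed agent $i$, the values $g(i,\varphi)$ differ by at most $2R$. After a shift for each agent, the functions $\Gamma(\cdot,\varphi)$ therefore have a bounded range.

They strongly shatter no set of $\binom{N_0}{2}$ agents. Otherwise, identify these agents with the pairs $e$, and choose $\varphi_l$ to be low exactly on the pairs containing $l$. Then $g(e,\varphi_l)<2\delta\sigma_e$ for $l\in e$, and $g(e,\varphi_l)\ge2\delta\sigma_e+2\delta$ for $l\notin e$. By (6), this gives (7) with $\theta_e=\max_{l\in e}d(p_e,X_{\varphi_l})$, contradicting Lemma 8.

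Now take $N\ge2$ pairwise dissimilar features, and sample $\lceil2\ln N/\beta\rceil$ agents independently and uniformly. A given pair of functions fails to differ by 2 on the sample with probability at most $N^{-2}$. So some sample separates all pairs. The cited result then gives $\log N=O((\log\log N)^2)$ for large $N$, with a bounded implied constant. Hence $N$ is bounded. □

A *template* is a list of at most $M$ sets $\Phi\subseteq\{1,\dots,q\}\times\{0,\dots,2R/\delta\}$. For clusters $y=(y_1,\dots,y_q)$, write $\Phi(y)=\{(y_a,j):(a,j)\in\Phi\}$.

---

**Algorithm 2** MinSum (for one node $z$)

1. Greedily choose a maximal family of pairwise dissimilar features. Assign every feature to a member of the family to which it is not dissimilar. This partitions the features into *classes*.
2. For every template and every choice of a class for each of its sets, perform Steps 3 and 4.
3. Search for clusters $y$ such that every $\Phi(y)$ is a feature of the chosen class.
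4. If they exist, apply Lemma 7 to the features $\Phi(y)$.
5. Return the best configuration found.

---

*Proof (Theorem 5).* By Lemma 9, the number of classes is bounded, and so is the number of iterations. In Step 3, each $\Phi$ imposes a $2R$-local constraint on the variables that occur in it. This constraint can be listed by going through all labels. Lemma 3 gives the running time.

Consider the plan of Lemma 6 and number its clusters. This yields a template and a choice of classes for which Step 3 succeeds, although it may return different clusters. Replace each feature $\varphi$ of the plan by the corresponding returned feature $\varphi'$.

No value of $\Delta$ increases, because features that shared a cluster still share one, with the same two numbers attached.

Since $\varphi$ and $\varphi'$ lie in the same class, $|\Gamma(i,\varphi)-\Gamma(i,\varphi')|\le2$ for all but $2\beta k$ agents. For these agents, $g$ changes by at most $6\delta$. For the exceptional ones, it changes by at most $2R$. So $\sum_ig(i,\varphi_i)$ grows by at most $6\delta k+M\cdot2\beta k\cdot2R=10\varepsilon k$, and the cost grows by at most $20\varepsilon k^2$.

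Together with Lemmas 6 and 7, the output has value at most $\mathrm{OPT}+35\varepsilon k^2\le(1+70\varepsilon)\mathrm{OPT}$. □

**Theorem 6** (MinSum, hardness)**.** *On weighted planar graphs with uniform budgets, and with either kind of stops, MinSum is NP-hard and has no FPTAS unless P = NP.*

*Proof.* We reduce from Max-Cut, using the tracks of Section 3. Let $H$ have edges numbered $1,\dots,m$. Each vertex $v$ of $H$ gets two neighboring tracks $(v,\sigma)$, with $\sigma=\pm1$.

For the $e$-th edge $uv$, put $c=10e$ and create two *couples* of agents. On track $(u,\sigma)$, the two agents of the first couple have options at offsets $c+\sigma$ and $c+4-\sigma$, respectively. On track $(v,\sigma)$, those of the second couple have options at the negatives of these offsets.

The agents of a vertex appear in the same order on both of its tracks, so the graph is planar. There are $k=4m$ agents, and all offsets have absolute value at most $w=10m+5$. Set $\Lambda=2k^2w$.

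By (5), each pairwise distance is within $2w$ of 0 or of $\Lambda$, according to whether the two agents share a track. So in an optimal configuration, all agents of a vertex $v$ use the same track $(v,\sigma_v)$.

The two offsets of a couple have a sum that does not depend on the signs $\sigma_v$. For two couples from different edges, the four absolute values in (5) all resolve in the same way, regardless of these signs. Their total distance is therefore constant. The six distances among the four agents of an edge $uv$ add up to
$$(4-2\sigma_u)+(4-2\sigma_v)+4\Lambda-2|\sigma_u-\sigma_v|-2(4-\sigma_u-\sigma_v)=4\Lambda-2|\sigma_u-\sigma_v|.$$
Hence OPT equals a computable constant minus 8 times the size of a maximum cut. It is a polynomially bounded integer, so an FPTAS would determine it exactly. □

## 5. Additive Approximation and Conclusion

We have shown that the factor 2 is no barrier for near-gathering in networks that exclude a minor. Several questions remain. We do not know whether Theorem 2 extends to every excluded minor without extra energy, or whether the efficient schemes extend to node stops in weighted graphs. Our functions $f(\varepsilon)$ are iterated exponentials, far above the lower bound of Theorem 3.

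We close with general graphs. Let $b=\max_ib_i$. Leaving all agents in place gives diameter at most $\mathrm{OPT}+2b$. Bärtschi et al. [1, Theorem 8] proved that this error is essentially optimal for node stops. For arbitrary stops they obtained the lower bound $\frac43b$ and asked whether $2b$ can be beaten. We determine the possible saving up to a factor of $k^{o(1)}$.

**Theorem 7** (MinDiam, additive)**.** *Consider MinDiam with arbitrary stops in general graphs.*

1. *A configuration of diameter at most $\mathrm{OPT}+2b-b/(k-1)$ can be computed in polynomial time.*
2. *For every fixed $\gamma>0$, no polynomial-time algorithm guarantees diameter at most $\mathrm{OPT}+2b-b/k^{1-\gamma}$, even with uniform budgets, unless P = NP.*

*Proof.* (Upper bound.) For each agent $i$, find a reachable point $w_i$ that minimizes $\max_jd(w_i,p_j)$. This is a piecewise linear problem on each edge. The optimal position of agent $i$ shows that the minimum is at most $\mathrm{OPT}+b$.

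Let agent $i$ walk along a shortest path towards $w_i$ for distance $\tau_i=(i-1)b/(k-1)$, or until it arrives. For $i>j$,
$$d(c_i,c_j)\le d(c_i,w_i)+d(w_i,p_j)+d(p_j,c_j)\le(b-\tau_i)+(\mathrm{OPT}+b)+\tau_j.$$
Since $\tau_i-\tau_j\ge b/(k-1)$, item 1 follows.

(Lower bound.) We may assume $\gamma<1$. Put $\eta=\gamma/3$. By [19], it is NP-hard to distinguish $N$-vertex graphs $H$ with a clique of size at least $N^{1-\eta}$ from those with no clique larger than $N^\eta$. We may assume that $N$ is large and that $H$ has an edge.

Take $k=\lceil N^{1-\eta}\rceil$ agents with budget 1. Agent $i$ starts at the center of its own star, which has unit edges and a leaf $(i,u)$ for each vertex $u$ of $H$. For $i\ne j$ and $uv\in E(H)$, join $(i,u)$ and $(j,v)$ by an edge of length 2. If $H$ has a $k$-clique, then $\mathrm{OPT}\le2$, and the assumed algorithm returns diameter at most $4-k^{\gamma-1}$.

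Suppose instead that $H$ has no clique larger than $a=\lfloor N^\eta\rfloor$. In any configuration, agent $i$ stands at some distance $\tau_i\in[0,1]$ from its center, on the edge to a leaf $(i,u_i)$. Sorting the $\tau_i$ shows that some $a+1$ of them lie in an interval of length at most $1/\lfloor(k-1)/a\rfloor$. For large $N$, this length is less than $k^{\gamma-1}$. Among these agents there are two, $i$ and $j$, with $u_iu_j\notin E(H)$.

A path between these two agents that uses two or more edges of length 2 has length at least 4. A path that uses exactly one such edge cannot use both $(i,u_i)$ and $(j,u_j)$ as its ends. Say it leaves star $i$ through another leaf. Then its length is at least $(\tau_i+1)+2+(1-\tau_j)$. In either case,
$$d(c_i,c_j)\ge4-|\tau_i-\tau_j|>4-k^{\gamma-1}.$$
The algorithm would therefore distinguish the two kinds of graphs. □
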